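# PREPROCESSING AMBIGUOUS WEB PAGES: COUNTEREXAMPLES AND A SHORT PROOF OF A CORRECTED THEOREM

Claude

*Autonomous unpublished manuscript*

*Crescenzi and Merialdo (2008) proposed a transformation that prepares web pages for wrapper inference. Their correctness theorem asserts that transforming the pages has the same effect as transforming the template that generated them. We show that the theorem is false as stated, so it has no proof at full strength. We then give a short proof of a corrected theorem, reading the transformation as their prose and worked examples describe it. Two corrections are made. The sample, besides being rich, must contain for each node of the data type a value in which no optional is instantiated. The partition test on templates, and with it the class of admissible encodings, is amended. The transformation on pages and the asserted identity are retained. Under this reading, the new condition on rich samples is the weakest one that works for all admissible encodings.*

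## INTRODUCTION

Many websites produce their pages by filling a template with data. Wrapper inference seeks to recover the template from a few pages. Crescenzi and Mecca (2004) solved this problem for prefix mark-up languages, whose delimiters show where lists and optional fields begin and end. To handle other pages, Crescenzi and Merialdo (2008), henceforth CM, introduced a preprocessing step that annotates ambiguous tags and inserts new ones.

CM define two transformations: $\mathit{transf}^{\mathcal P}_{ext}$ acts on a sample of pages $\mathcal P=\{enc(I_1),\dots,enc(I_n)\}$, and $\mathit{transf}_{int}$ acts on the encoding $enc$. Their Theorem 1 states that, for a distinguishable encoding and a distinguishable rich set of instances,

$$\mathit{transf}^{\mathcal P}_{ext}(enc(I_i))=\mathit{transf}_{int}(enc)(I_i),\qquad i=1,\dots,n. \tag{1}$$

Our aim was a simpler proof of this theorem. **That aim cannot be met for the published statement, which is false.** It fails at the first step of the transformation, on a template with two tag names and three optional fields.

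We prove a corrected statement instead. The pseudocode of CM needs some interpretation, and our results refer to the reading fixed in the next section. We amend one test in $\mathit{transf}_{int}$, define distinguishable encodings through the amended test, and require a rich sample that is *null-complete*: each node of the type has a sample value with no instantiated optional. Then (1) holds for runs that make the same choices (Theorem 1). Conversely, for every rich sample that is not null-complete, (1) fails for some distinguishable encoding, with or without the amendment (Theorem 2).

The proof rests on one observation. A tag that is present when all optionals are null is present always. So if it is the only candidate in every page fragment, it is the only candidate in the template. This gives a single lemma, about one template element at a time, which replaces both preliminary results of CM. It needs no analysis of how optionals interact and no uniqueness of partitions. Neither theorem relies on an earlier result.

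The next section sets out the model and the transformations. The following two give the counterexamples and the corrected statements. Related work and conclusions close the article, and Appendix A contains the proofs.

## BACKGROUND: TEMPLATES, PAGES, AND TRANSFORMATIONS

### Data Types and Encodings

Types are built from the basic type $U$ of strings by tuples $[T_1,\dots,T_k]$, lists $\langle T\rangle$, and optionals $T?$. The child of a list is a tuple, and the child of an optional is basic or a list. The attributes of a tuple are basic types, lists, or optionals, and are not all optionals. The root type $\sigma$ is a tuple. Lists are nonempty, as their encoding by $+$ requires.

An *encoding* gives each node of $\sigma$ a start and an end delimiter. These are nonempty strings of tags, and in a *well-formed* encoding the two together are balanced. The *template* $enc(\sigma)$ is obtained recursively, by writing between the delimiters of each node:

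- $\Delta^+$, which stands for the data, at a basic node;
- the templates of the attributes, at a tuple;
- $(w)^+$ at a list and $(w)?$ at an optional, where $w$ is the template of the child.

An *element* is a matched pair of tags. We write $a[w]$ for `<a>`$w$`</a>`, and call $a$ the *symbol* of this element. "Inside" always means strictly inside. As in an HTML document, one element encloses the whole template.

An instance $I$ *expands* a template $\tau$ into a page $\tau(I)$. It supplies the data, repeats the body of each $+$ once per list item, and keeps or drops the body of each $?$. For $\tau=enc(\sigma)$, this page is $enc(I)$. Each element of the page is a *copy* of one element of $\tau$ and has the same symbol.

Let $p$ be an element inside $e$. We call $p$:

- *mandatory in $e$* if no subexpression $(\cdots)?$ inside $e$ contains it;
- *fixed in $e$* if no subexpression $(\cdots)?$ or $(\cdots)^+$ inside $e$ contains it.

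A page has no operators, so there every element inside $e$ is fixed in $e$.

A well-formed encoding is *prefix* if two conditions hold. The start delimiter of every nonleaf node opens a tag that its end delimiter closes. No list or optional shares a delimiter symbol with its child.

A set of instances is *rich* if every attribute takes two values, every optional is both null and instantiated somewhere, and every list appears with two lengths.

### Segmentation and Disambiguation

Both transformations are built from two steps. A *context* is one element when we work on a template, and a set of elements when we work on pages. Symbols are treated as sequences, and to *annotate* an element is to append an entry to its symbol, in both of its tags.

**Segmentation.** A symbol is a *landmark* of $e$ if exactly one element inside $e$ has this symbol, and that element is fixed in $e$. A landmark of a set of elements is a landmark of all its members. If the context has no landmark, the step does nothing.

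Otherwise, each member $c$ of the context is treated as follows. Its *frame* consists of $c$, the elements inside $c$ that carry a landmark of the context, and their ancestors inside $c$. The frame tags cut the contents of $c$ into balanced, possibly empty, *segments*. Frame tags and segments alternate, and are numbered from left to right. Each segment is wrapped in a new *virtual* element $v[\cdots]$. This element and all elements in the segment are annotated with the segment's number. Each frame element is annotated with the number of its opening tag.

**Disambiguation.** A set $K$ of symbols is a *partitioning set* for a symbol $h$ if every element $e$ with symbol $h$ passes the following test.

> **(P)** Exactly one member of $K$ is the symbol of an element fixed in $e$.

We say that $e$ *selects* this member. Elements that select the same member form a *block*. If some partitioning set gives at least two blocks, the step chooses such a set and annotates each $h$-element with the symbol it selects. Otherwise it does nothing.

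**Runs.** A worklist initially holds one context, formed by the outermost element of the template or of each page. While it is nonempty, a context is removed and processed in rounds. A round segments the context and then tries to disambiguate each symbol present. A successful disambiguation adds new contexts to the worklist: the annotated elements on a template, and the blocks on pages. Rounds continue while they *split* a symbol, that is, give different symbols to two elements that shared one. The order of contexts, the order of symbols, and the partitioning sets are free choices. This procedure is $\mathit{transf}_{int}$ on a template and $\mathit{transf}^{\mathcal P}_{ext}$ on pages.

This description settles four points on which CM's text is ambiguous or differs from their pseudocode.

1. Segments may be empty, and virtual tags are balanced, as their prose specifies.
2. One-block partitions are discarded, as in their implementation.
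3. The "change" that keeps a loop running is a split, since merely lengthening annotations could go on forever.
4. Test (P) concerns the presence of a symbol, regardless of multiplicity. This agrees with the examples after their Definitions 3 and 4, which list the repeated symbols TD and A. Note 1 treats the other reading.

## THE PUBLISHED THEOREM AND ITS LIMITATIONS

An encoding is *distinguishable* if it is well-formed and every run of $\mathit{transf}_{int}$ on it meets three requirements. Each disambiguation finds at most one partition, all blocks of that partition are singletons, and the run ends with the template of a prefix encoding of $\sigma$.

A rich set is *distinguishable rich* (CM, Definition 6) if, for every tuple node:

1. any two optionals below it are both instantiated, or both null, in some value of the tuple;
2. any optional below it is instantiated either never or more than once in some value of the tuple.

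CM's theorem claims (1) under these two hypotheses. To refute it, we use the following remark. Call a run *idle* if none of its steps alters the input. A prefix encoding on which $\mathit{transf}_{int}$ is idle is distinguishable, and for it (1) says that the pages are left unchanged.

**Remark.** *If the initial context of the pages has a landmark, or some symbol has a partition into at least two blocks, then no run leaves the pages unchanged, even up to a renaming of symbols.*

Indeed, the first round tries all these steps, so the run is not idle. It therefore inserts a tag or splits a symbol. Later steps only insert and append, so neither effect can be undone.

**Example 1 (The sample hypothesis is too weak).** Encode $[U,U?,U?,U?]$ by

$$r\big[\ r[\Delta^+]\ \ r[(x[\Delta^+])?]\ \ r[(x[\Delta^+])?]\ \ r[(x[\Delta^+])?]\ \big].$$

The encoding is prefix. The root has no landmark. Both $r$ and $x$ are the symbol of an element with no tags inside, so neither has a partitioning set. Hence $\mathit{transf}_{int}$ is idle and the encoding is distinguishable.

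Take the six instances

$$[d,d,\mathit{null},\mathit{null}],\qquad [d,\mathit{null},d,\mathit{null}],\qquad [d,\mathit{null},\mathit{null},d],$$

where $d$ ranges over two nonempty strings. They form a rich set in which any two optionals are null together somewhere. The set is therefore distinguishable rich. But $x$ occurs exactly once in every page, so it is a landmark and (1) fails.

This example also contradicts CM's Proposition 1, according to which a symbol that occurs once in every page occurs once in the encoding.

**Example 2 (A stronger sample hypothesis is not enough).** Encode $[\langle[U]\rangle,\langle[U]\rangle]$ by

$$r\big[\ h[(a[c[\Delta^+]])^+]\ \ h[(b[c[\Delta^+]])^+]\ \big].$$

This encoding is also prefix, and its root has no landmark. No element is fixed in an $h$-element or a $c$-element, and each other symbol occurs once. So $\mathit{transf}_{int}$ is again idle. On every nonempty sample, however, $\{a,b\}$ partitions the $h$-elements into two blocks. Thus (1) fails on every such sample.

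Test (P) can also err in the opposite direction. The set $\{a,b\}$ separates the template elements $h[a[\Delta^+]]$ and $h[\,b[\,]\,(a[\Delta^+])?\,]$. Yet in every rich sample, some copy of the second element contains both $a$ and $b$.

## THE CORRECTED THEOREM

We make one correction for each example.

**Definition 1 (Null-Complete Set of Instances).** *A set of instances of $\sigma$ is null-complete if, for every node $\alpha$ of $\sigma$, some instance contains a value of $\alpha$ in which no optional at or below $\alpha$ is instantiated.*

A rich null-complete set is distinguishable rich. Both richness and null-completeness pass to supersets. Any rich set can be made null-complete by adding at most one instance per node.

**Definition 2 (Amended Intensional Transformation).** *The transformation $\mathit{transf}^{\star}_{int}$ is obtained from $\mathit{transf}_{int}$ by replacing (P) with the following test.*

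> **(P⋆)** Exactly one member of $K$ occurs inside $e$, and it is the symbol of an element mandatory in $e$.

*An encoding is ⋆-distinguishable if it is distinguishable with $\mathit{transf}^{\star}_{int}$ in place of $\mathit{transf}_{int}$.*

On pages the two tests coincide, so $\mathit{transf}^{\mathcal P}_{ext}$ is unaffected. The amendment is also forced: Lemma 1 in the appendix shows that, on a rich null-complete sample, an element passes (P⋆) exactly when all its copies pass (P).

**Theorem 1 (Correctness).** *Let $\{I_1,\dots,I_n\}$ be a rich null-complete set of instances of $\sigma$, let $enc$ be a ⋆-distinguishable encoding of $\sigma$, and let $\mathcal P=\{enc(I_1),\dots,enc(I_n)\}$. Every run of $\mathit{transf}^{\mathcal P}_{ext}$ is matched by a run of $\mathit{transf}^{\star}_{int}$ that makes the same choices, and conversely. Matching runs satisfy*

$$\mathit{transf}^{\mathcal P}_{ext}(enc(I_i))=\mathit{transf}^{\star}_{int}(enc)(I_i),\qquad i=1,\dots,n.$$

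Among conditions on a rich set of instances that do not refer to the encoding, null-completeness cannot be weakened.

**Theorem 2 (Necessity).** *Suppose that a rich set of instances of $\sigma$ is not null-complete. Then $\sigma$ has a prefix encoding on which both $\mathit{transf}_{int}$ and $\mathit{transf}^{\star}_{int}$ are idle, while every run of $\mathit{transf}^{\mathcal P}_{ext}$ changes the encoded sample. This encoding is both distinguishable and ⋆-distinguishable, and both versions of (1) fail for it.*

The consequence for learning survives in corrected form.

**Corollary 1 (Characteristic Samples).** *Under the hypotheses of Theorem 1, $\mathcal P$ is a characteristic sample for $enc(\sigma)$: a single algorithm, independent of $enc$ and $\sigma$, recovers this language from any finite subset of it that contains $\mathcal P$.*

The proofs are in Appendix A.

## RELATED WORK

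The closest work is CM, whose appendix contains the only earlier argument for (1) that we know of. The model, the two transformations, and the identity are theirs. So are two ingredients of our proof: the map from copies to template elements, which they call `generator`, and the induction that follows both runs together.

Their informal discussion also anticipates parts of our corrections. It warns against disjunctive behavior among two or more optionals, although their Definition 6 constrains only pairs. It advises against distinguishing elements by symbols that occur under optionals, and the proof of their Lemma 1 treats only optionals as an obstacle. Test (P⋆) makes this idea exact. Our contributions are the counterexamples, the argument from a value with null optionals, and the proof that such values are necessary.

Prefix mark-up languages and rich sets are due to Crescenzi and Mecca (2004). Their work builds on RoadRunner (Crescenzi, Mecca, and Merialdo 2001) and on characteristic samples in grammatical inference (Angluin 1982). We use their learning theorem only for Corollary 1.

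Arasu and Garcia-Molina (2003) also recover templates from the occurrence patterns of tokens, and separate the different roles of a token. We borrow the word "landmark" from the wrapper literature (Muslea, Minton, and Knoblock 1999). Cetorelli et al. (2021) address the ambiguity of HTML through a different formalism, landmark grammars.

## CONCLUSIONS AND FUTURE WORK

The published correctness theorem fails because its sample condition is too weak and its template test differs from its page test. With the amended test, and under the reading given here, a rich sample guarantees correctness for all ⋆-distinguishable encodings exactly when it is null-complete.

We do not claim that the distinguishable and ⋆-distinguishable languages coincide, and we have not settled whether the former can be learned by another method. A second question is practical. Values with all optionals null may be rare on real sites, so it would be useful to find natural subclasses of encodings for which weaker samples suffice.

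## NOTES

1. The words "exactly once" in CM's Definitions 3 and 4 could be taken to restrict (P) to symbols of multiplicity one inside $e$. Example 1 refutes the theorem under that reading as well, and there is then a further obstacle. Consider the prefix template $r[\,a[\Delta^+]\ o[o[(a[x[\Delta^+]])?]]\,]$ of $[U,U?]$, on which $\mathit{transf}_{int}$ is idle. The only symbol occurring once inside the root of a page is $a$ if the optional is null, and $x$ otherwise. On any rich sample there is no landmark, and $a$, $o$, and $x$ have no partitioning set. So $\{a,x\}$ splits the roots. The output pages then begin with different tags, which no encoding can produce. Under that reading, no rich sample and no redefinition of $\mathit{transf}_{int}$ makes (1) true for this encoding.

## APPENDIX A. PROOFS: CORRECTNESS, NECESSITY, AND CHARACTERISTIC SAMPLES

The two steps only rename elements and insert new ones. Frame elements are fixed in their context, so a segment never cuts through a subexpression $(\cdots)?$ or $(\cdots)^+$. Hence every template $\tau$ reached during a run is properly nested and has the same operators as $enc(\sigma)$. Its expansions $\tau(I)$ are therefore still defined.

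**Lemma 1.** *Expand such a template $\tau$ by a rich null-complete set of instances. Then every element $e$ of $\tau$ has a copy, and:*

*(a) for any set $K$, the element $e$ passes (P⋆) if and only if all its copies pass (P), and in that case they all select the same symbol as $e$;*

*(b) the landmarks of $e$ are exactly the landmarks of the set of its copies.*

*Proof.* We use three facts.

- **(F1)** A copy of $e$ contains only copies of elements inside $e$. It contains at least one copy of each element mandatory in $e$, and exactly one of each element fixed in $e$. This follows from the definition of expansion, since lists are nonempty.
- **(F2)** Every element $q$ has a copy, because by richness the body of the innermost operator around $q$, if there is one, is expanded somewhere. If $q$ is inside $e$, this copy lies inside a copy of $e$.
- **(F3)** Some copy of $e$ contains only copies of elements mandatory in $e$. To find it, let $\alpha$ be the type node whose template is the body of the innermost operator around $e$, or the root if there is no such operator. Each value of $\alpha$ yields a copy of $e$. Take the value provided by null-completeness.

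In both (a) and (b), the implication from $e$ to its copies follows from (F1), as does the agreement of the selected symbols. We prove the converses.

(a) Suppose that every copy of $e$ passes (P). By (F3), some element mandatory in $e$ has a symbol $l\in K$. By (F1), $l$ occurs inside every copy, so no other member of $K$ occurs inside any copy. By (F2), no other member occurs inside $e$. Thus $e$ passes (P⋆).

(b) Suppose that $l$ occurs exactly once inside every copy of $e$. By (F3), some element $p$ mandatory in $e$ has symbol $l$. By (F1) and (F2), a second $l$-element inside $e$ would give two occurrences in some copy. So would a $+$ between $e$ and $p$: by richness its list has two or more items somewhere, and each item contains a copy of $p$. Hence $p$ is the only $l$-element inside $e$, and it is fixed in $e$. ∎

*Proof of Theorem 1.* We follow the two runs together and maintain this invariant:

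> If $\tau$ is the current template, the current pages are $\tau(I_1),\dots,\tau(I_n)$. The current and pending page contexts are the sets of copies of the corresponding template contexts.

The invariant holds initially. We check each step.

*Disambiguation of $h$.* By Lemma 1(a), the two sides have the same partitioning sets. Since every element has a copy, each such set gives the same number of blocks on both sides. The available choices are therefore the same. With the same choice, every copy receives the same annotation as its original. The template blocks are singletons by hypothesis, so each new page context is the set of copies of one new template context.

*Segmentation of $e$.* By Lemma 1(b), the two sides use the same landmarks. If there are none, neither side changes. Otherwise, every frame element inside $e$ is fixed in $e$, so it has exactly one copy in each copy $c$ of $e$. Together with $c$, these copies form the frame of $c$, with the same order and nesting. Each segment of $c$ is thus the expansion of the segment of $e$ with the same number. Both receive the same virtual tags and annotations, and corresponding frame elements receive the same numbers. The copies of $e$ do not overlap, and nothing outside them changes. So the new pages are the expansions of the new template.

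Finally, every element has a copy with the same symbol. Hence the same symbols are present on both sides, and a round splits a symbol on one side exactly when it does on the other. The two runs therefore have the same choices throughout and stop together. The invariant at that point is the claimed identity. ∎

*Proof of Theorem 2.* Let $\alpha$ be a node all of whose sample values contain an instantiated optional. Define an encoding in three stages.

1. Delimit each tuple by $t[\cdots]$, each child of an optional by $x[\cdots]$, and every other node by $s[\cdots]$.
2. Add to the delimiters of $\alpha$ an innermost pair $h[\cdots]$. Call this element $e$.
3. Immediately after the first tag of the root, write the string $h[\,b[\,]\,s[\,]\,t[\,]\,]\ x[\,]$ twice.

Every node is wrapped, and no list or optional shares a symbol with its child. So the encoding is prefix.

In the template, every symbol occurs at least twice inside the root, so there is no landmark. Each of $b,s,t,x$ is the symbol of an empty element, so it has no partitioning set. It remains to consider $h$. Inside $e$, the symbol $x$ occurs only under optionals, so under either test $e$ can select only $s$ or $t$. Both symbols occur as fixed elements in the other two $h$-elements, which must then select the same symbol as $e$. There is thus no partition with two blocks, and both template transformations are idle.

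In the pages, every copy of $e$ contains $x$ and not $b$. Every other $h$-element contains $b$ and not $x$. So $\{b,x\}$ gives two blocks, and by the Remark every run changes the pages. ∎

*Proof of Corollary 1.* We use the learning theorem of Crescenzi and Mecca (2004): there is an algorithm that, given the pages of a rich set of instances of a type under a prefix encoding, returns a regular expression for the language of that encoding.

Any finite subset of the language that contains $\mathcal P$ encodes a rich null-complete set of instances. Preprocess it. By Theorem 1, the result encodes the same instances under a prefix encoding $enc'$ produced by $\mathit{transf}^{\star}_{int}$. The learning algorithm returns an expression for $enc'(\sigma)$. Erasing virtual tags and annotations is a string homomorphism that maps $enc'(I)$ to $enc(I)$ for every instance $I$. Applying it to the expression gives an expression for $enc(\sigma)$. ∎
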